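\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\ins}[2]{\textsf{if }#1\textsf{ then }#2}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of convolutional neural network image classifiers with local pooling\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
A theorem of Walter (2021) bounds the excess misclassification risk of three convolutional neural network classifiers in a hierarchical max-pooling model with additional local pooling. A short proof of this theorem is given, whose only non-elementary input is the classical bound on the number of sign patterns of polynomials. The least squares estimate is compared with a discontinuous function that a network can reproduce on every finite sample. The argument treats the three architectures together, and it reduces the factor $\sqrt{\log(d_1d_2)}\,(\log n)^2$ in the bound to $\sqrt{\log(nd_1d_2)}$.

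\section{Introduction}

\subsection{Deep convolutional networks}
Classical nonparametric rates deteriorate quickly with the input dimension, which for an image is the number of pixels. Kohler, Krzy\.zak and Walter (2022) showed that convolutional networks escape this effect if the a posteriori probability is the maximum, over all positions in the image, of a hierarchical composition of smooth functions of four variables. Walter (2021) inserted local maxima between the levels of the hierarchy. He studied networks with max-pooling layers, with subsampling layers, and with a single final subsampling layer. For $n$ images of size $d_1\times d_2$ and smoothness $p\ge1$, his Theorem~1 bounds the excess risk of all three least squares plug-in classifiers by a constant times
\begin{equation}\label{old}
\sqrt{\log(d_1d_2)}\cdot(\log n)^2\cdot n^{-\frac{p}{2p+4}}.
\end{equation}
The proof has eighteen lemmas. It embeds each network class in the next, builds feedforward networks into the smallest class, and bounds the VC dimension of the largest. Besides the sign pattern bound, it imports the approximation theorem for very deep networks of Kohler and Langer (2021), a bound on covering numbers by VC dimension, and an oracle inequality from empirical process theory.

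\subsection{Main results in this article}
We prove the theorem in five short lemmas, without these three imported results. The savings have three sources.

First, \emph{the function with which the estimate is compared need not be a network}. It is enough that on each sample some network agrees with it. On a finite set of inputs, three ReLU layers execute an if--then instruction exactly. We may therefore approximate by discontinuous piecewise polynomials, and a short program evaluates them. Cell boundaries need no treatment, whatever the distribution of the images.

Second, the same program runs on all three architectures. Only the spacing of the stored values and the place where local maxima are taken differ. No inclusion between the classes is needed.

Third, rounding the output of a network to multiples of $1/(2n)$ does not change its classifier. The rounded networks can be counted directly on a sample, and one symmetrization turns this count into a risk bound. VC dimensions and covering numbers do not appear.

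\subsection{Discussion of related results}
The closest work is Walter (2021). Our comparisons refer to its arXiv version, and we know of no other route to its main theorem. We keep several of its devices: two banks of channels for consecutive levels, local maxima by doubling, dilated filters, and the Lipschitz error recursion, which goes back to Kohler, Krzy\.zak and Walter (2022). For the model without local pooling, Kohler and Langer (2020) treat the cross-entropy loss and Kohler, Krzy\.zak and S\"anger (2024) treat stochastic gradient descent.

Storing a table in the binary digits of the weights, and counting sign patterns layer by layer, are ideas of Bartlett, Maiorov and Meir (1998); see also Bartlett et al.\ (2019). Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020) used digit extraction to obtain fast approximation rates. Our expansion into piecewise polynomials with quantized coefficients on all dyadic scales is a variant of that of Siegel (2023). Uniform approximation by ReLU networks requires extra work at the cell boundaries, such as the median construction of Lu et al.\ (2021). That step is also present in the recent treatment of Nagler (2026), who obtains sharp bounds for fully connected networks with bounded weights. Approximation by networks with discontinuous activation is studied by Kong et al.\ (2025).

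Replacing thresholds by steep continuous units on a finite set is familiar from lower bounds on the VC dimension (Koiran and Sontag (1997)). Here it serves to bound a risk from above. Neurons are viewed as registers in Kidger and Lyons (2020), and our last lemma is an instance of the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Our contribution is the combination described in Subsection~1.2.

\subsection{Notation}
We write $[a]=\{0,\dots,a-1\}$ and $\sigma(t)=\max\{t,0\}$. A \emph{grid} is a set $[i_1]\times[i_2]$, and its elements are \emph{sites}. We put $e_1=(0,0)$, $e_2=(1,0)$, $e_3=(0,1)$ and $e_4=(1,1)$. Let $q=\lceil p\rceil-1$. A function is \emph{$(p,C)$-smooth} if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $p-q$ and constant $C$. The letter $c$ denotes positive constants, not always the same, that depend only on $p$, $C$, the level $l$ and the number $k$ of channels.

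\subsection{Outline}
Sections~2 and~3 recall the model and the classifiers, and Section~4 states the theorem. The complete proof is in the Supplement after the references.

\section{The hierarchical max-pooling model with local pooling}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed in $[0,1]^{[d_1]\times[d_2]}\times\{0,1\}$, and let $\eta(\bx)=\PROB\{Y=1\mid\bX=\bx\}$. The misclassification risk is minimized by $f^*=\IND_{\{\eta>1/2\}}$.

Fix a level $l\in\N$ and numbers of features $b_0,\dots,b_l\in\N$ with $b_0=b_l=1$, and put $b=\max_r b_r$. Fix powers of two $n_0,\dots,n_l$ with $n_0=n_l=1$ such that
\[
\pi_r=n_0\cdots n_r\le 2^r,\qquad\text{so that}\qquad \delta_r=2^r/\pi_r\in\N\qquad(r=0,\dots,l).
\]
As in Walter's theorem, we assume $d_i=2^lm_i-1$ with integers $m_1,m_2\ge2$. Let $I_r$ be the grid with the integer side lengths $(d_i+1-2^r)/\pi_r$, $i=1,2$, and let $I_r'=n_rI_r+[n_r]^2$. For $r\ge1$ the sides of $I_r'$ are shorter than those of $I_{r-1}$ by exactly $\delta_{r-1}$.

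\begin{definition}\label{model}
The function $\eta$ satisfies a \textbf{hierarchical max-pooling model with local pooling} of smoothness $p$ if there are $(p,C)$-smooth functions $g_{r,s}:\R^4\to[0,1]$ and indices $\rho_1(r,s),\dots,\rho_4(r,s)\in\{1,\dots,b_{r-1}\}$, for $1\le r\le l$ and $1\le s\le b_r$, with the following property. For every image $\bx$, the recursion $z_{0,1}=\bx$,
\begin{align*}
y_{r,s}(u)&=g_{r,s}\Big(\big(z_{r-1,\rho_a(r,s)}(u+\delta_{r-1}e_a)\big)_{a=1,\dots,4}\Big)&&(u\in I_r'),\\
z_{r,s}(u)&=\max_{v\in[n_r]^2}y_{r,s}(n_ru+v)&&(u\in I_r)
\end{align*}
yields $\eta(\bx)=\max_{u\in I_l}z_{l,1}(u)$.
\end{definition}

\begin{remark}
This is Definition~3 of Walter (2021), with sites numbered from zero. For the image sizes in the theorem, the ceilings in that definition have no effect and all pooling windows are complete.
\end{remark}

\section{Convolutional neural network image classifiers}

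\subsection{Layers}
A layer receives channels $R_1,R_2,\dots$, which are functions on a common grid $I$. The first layer receives the image as its only channel. An \emph{affine form of filter size $M$} is an expression
\[
A(u)=w+\sum_s\sum_{v\in[M]^2}w_{s,v}\,R_s(u+v)\qquad(u\in I)
\]
with arbitrary real weights, where channels are read as zero outside $I$. A \emph{convolutional layer} with $k$ channels returns $\sigma(A_1),\dots,\sigma(A_k)$ for $k$ such forms. A \emph{max-pooling layer} and a \emph{subsampling layer} of size $\nu$ replace each channel $R$ by
\[
u\mapsto\max\{R(v):v\in(\nu u+[\nu]^2)\cap I\}\qquad\text{and}\qquad u\mapsto R(\nu u),
\]
respectively, on the grid $\{u\in\Z^2:\nu u\in I\}$. The \emph{output layer} returns $\max_{u\in I_l}\sum_sw_sR_s(u)$.

\subsection{Three classes of networks and their classifiers}
A network in $\F_j=\F_j(k,D)$ consists of $l$ blocks, the pooling layers listed below, and the output layer. Each block has $D$ convolutional layers with $k$ channels.
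\begin{center}
\begin{tabular}{c|c|l}
$j$&filter size in block $r$&pooling layers\\\hline
1&$\delta_{r-1}+1$&max-pooling of size $n_r$ after each block $r$\\
2&$\delta_{r-1}+1$&subsampling of size $n_r$ after each block $r$\\
3&$2^{r-1}+1$&subsampling of size $\pi_l$ after block $l$ only
\end{tabular}
\end{center}
A layer of size $n_l=1$ is the identity. Let $\eta_n^{(j)}\in\F_j$ be a measurably chosen estimate with
\begin{equation}\label{lse}
\sum_{i=1}^n|Y_i-\eta_n^{(j)}(\bX_i)|^2\le\inf_{f\in\F_j}\sum_{i=1}^n|Y_i-f(\bX_i)|^2+1.
\end{equation}
This includes the exact least squares estimate, but does not require the infimum to be attained. The classifier is $f_n^{(j)}=\IND_{\{\eta_n^{(j)}\ge1/2\}}$.

\section{Main result}

\begin{theorem}\label{main}
Let $n>1$ and $j\in\{1,2,3\}$. In the setting of Section~2, let $\eta$ satisfy Definition~\ref{model} with $p\in[1,\infty)$.

\noindent\textbf{a)} For all $k\ge2b+11$ and $D\in\N$,
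\[
\PROB\{f_n^{(j)}(\bX)\ne Y\}-\PROB\{f^*(\bX)\ne Y\}\le c\left(D^{-p/2}+D\sqrt{\frac{\log(nDd_1d_2)}{n}}\right).
\]

\noindent\textbf{b)} Let $c_1>0$, let $c_2\ge11$ be an integer, and put
\[
L_n=\big\lceil c_1n^{\frac{2}{2p+4}}\big\rceil,\qquad k_0=2b+c_2,\qquad D_0=b\,(L_n+1).
\]
Take $(k,D)=(k_0,D_0)$ if $j=1$, and $(k,D)=(2k_0+4,\,D_0+3k_0\max_r\log_2n_r)$ if $j=2,3$. Then
\[
\PROB\{f_n^{(j)}(\bX)\ne Y\}-\PROB\{f^*(\bX)\ne Y\}\le c_3\sqrt{\log(nd_1d_2)}\cdot n^{-\frac{p}{2p+4}},
\]
where $c_3$ depends only on $p$, $C$, $l$, $b$, $c_1$ and $c_2$.
\end{theorem}

\begin{remark}
The parameters in b) are those of Walter (2021), who takes $c_1$ and $c_2$ sufficiently large. Since $n\ge2$ and $d_1d_2\ge9$, we have $\log(nd_1d_2)\le6\log(d_1d_2)(\log n)^4$. Hence b) implies the bound \eqref{old} and contains his Theorem~1.
\end{remark}

\begin{remark}
The proof uses that the weights are unrestricted, as they are in Walter's classes. It does not reprove his inclusions between the three classes, which are not part of the theorem.
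\end{remark}

\section{Summary}
On a finite sample, a convolutional block of depth $D$ can run any program of at most $D/3$ conditional assignments. Such programs approximate the a posteriori probability with error of order $D^{-p/2}$. On the same sample, the logarithm of the number of rounded networks is at most of order $D^2\log(nDd_1d_2)$. Balancing the two resulting errors gives Walter's rate for all three architectures, with a smaller logarithmic factor.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.
\item Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63).
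\item Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 2159--2173.
\item Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. \emph{Proc. COLT 2020}.
\item Kohler, M., Krzy\.zak, A. and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.
\item Kohler, M., Krzy\.zak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. \emph{Ann. Inst. Statist. Math.} 74, 1085--1108.
\item Kohler, M. and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss under the hierarchical max-pooling model. arXiv:2011.13602.
\item Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2231--2249.
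\item Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.} 54, 190--198.
\item Kong, I., Chen, J., Langer, S. and Schmidt-Hieber, J. (2025). On the expressivity of deep Heaviside networks. arXiv:2505.00110.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT 2015}.
\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 5465--5506.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\item Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24. arXiv:2211.14400.
\item Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233. Journal version: \emph{J. Statist. Plann. Inference} 224 (2023).
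\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\item Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. \emph{Proc. COLT 2018}.
\item Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. \emph{Adv. Neural Inf. Process. Syst.} 33.
\end{list}}

\newpage
\begin{center}{\Large\bfseries Supplement}\end{center}
\appendix

\noindent Section~A derives the theorem from the lemmas proved in Sections~B to~E.

\section{Proof of Theorem \ref{main}}
Let
\[
Q(t)=\frac1{2n}\sum_{\nu=1}^{2n}\IND_{\{t\ge\nu/(2n)\}}\qquad\text{and}\qquad\hat\eta=Q\circ\eta_n^{(j)}.
\]
The map $Q$ clips to $[0,1]$ and then rounds down to a multiple of $1/(2n)$. Thus $Q(t)\ge1/2$ exactly when $t\ge1/2$. Wherever $f_n^{(j)}\ne f^*$, the number $1/2$ therefore lies between $\eta$ and $\hat\eta$. So the excess risk is
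\begin{equation}\label{plug}
\EXP\int|2\eta-1|\,\IND_{\{f_n^{(j)}\ne f^*\}}\,d\PROB_{\bX}\le2\Big(\EXP\int|\hat\eta-\eta|^2\,d\PROB_{\bX}\Big)^{1/2}.
\end{equation}
Lemmas~\ref{sim} and~\ref{approx} provide a nonrandom Borel function $\bar\eta$ with $\|\bar\eta-\eta\|_\infty\le cD^{-p/2}$ which agrees on each finite set of images with some member of $\F_j$. Also $|y-Q(t)|^2\le|y-t|^2+1/n$ for $y\in\{0,1\}$, because clipping does not increase the loss and rounding changes it by at most $1/n$. Hence \eqref{lse} gives, for every sample,
\begin{equation}\label{basic}
\sum_{i=1}^n|Y_i-\hat\eta(\bX_i)|^2\le\sum_{i=1}^n|Y_i-\bar\eta(\bX_i)|^2+2.
\end{equation}
Lemmas~\ref{count} and~\ref{ls} now yield
\[
\EXP\int|\hat\eta-\eta|^2\,d\PROB_{\bX}\le cD^{-p}+c\,\frac{D^2\log(nDd_1d_2)}{n},
\]
and a) follows from \eqref{plug}. In b), $k$ does not depend on $n$, and $D$ lies between two constant multiples of $n^{2/(2p+4)}$. Both $D^{-p/2}$ and $D/\sqrt n$ are then of order $n^{-p/(2p+4)}$, and $\log(nDd_1d_2)$ is of order $\log(nd_1d_2)$.\hfill$\Box$

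\section{A connection between programs and convolutional networks}
A \emph{register} is a nonnegative channel. An \emph{instruction} has the form
\[
\ins{A\ge0}{R\leftarrow B},
\]
where $R$ is a register and $A,B$ are affine forms in the registers. It acts at all sites simultaneously. Where $A(u)\ge0$, it replaces $R(u)$ by $\sigma(B(u))$, and it changes nothing else. We write $A\ge A'$ for $A-A'\ge0$, and we omit the condition if $A=0$. A \emph{program} is a finite list of instructions.

Define $\F_j^*$ like $\F_j$, but replace each block by a program with the same filter size, $k-2$ registers and at most $D/3$ instructions. Initially the first register holds the image and the others are zero. The functions in $\F_j^*$ are Borel but need not be continuous.

\begin{lemma}\label{sim}
For each $\bar\eta\in\F_j^*$ and each finite set of images, some $f\in\F_j$ agrees with $\bar\eta$ on that set.
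\end{lemma}

\begin{proof}
A convolutional layer can copy registers, since $\sigma(R)=R$. We implement an instruction by three layers. Using the two spare channels and copying all registers that are not being changed, they compute in turn
\[
T=\sigma(-A);\qquad T'=\sigma(B-\lambda T),\quad T''=\sigma(R-\lambda T);\qquad R_{\mathrm{new}}=\sigma(R+T'-T'').
\]
Where $A\ge0$, we have $T=0$ and $R_{\mathrm{new}}=\sigma(B)$. Where $A<0$, we have $T>0$, so $T'=T''=0$ and $R_{\mathrm{new}}=R$ for all large $\lambda$. There are finitely many images, sites and instructions, so one $\lambda$ serves for all. Unused layers copy the registers. Pooling acts on each channel separately, so the spare channels do not affect it.
\end{proof}

\section{An approximation result}
We use two elementary facts. A $(p,C)$-smooth function on $\R^4$ differs at $t$ from its Taylor polynomial of degree $q$ about $t_0$ by at most $c\|t-t_0\|^p$. And, by equivalence of norms, the coefficients of a polynomial of degree at most $q$ are bounded by $c$ times its supremum norm on $[0,1)^4$.

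\begin{lemma}\label{smooth}
Let $g:\R^4\to[0,1]$ be $(p,C)$-smooth and let $J\in\N_0$. There is a function $\bar g:[0,1]^4\to[0,1]$ with $|\bar g-g|\le c2^{-Jp}$ on $[0,1]^4$ that is computed by at most $c4^J$ instructions with nine work registers and one output register. That is, given affine forms $t_1,\dots,t_4$ in the other registers, the program outputs $\bar g(t)$ at every site where $t=(t_1,\dots,t_4)\in[0,1]^4$. It leaves the other registers unchanged and needs no larger filter than the $t_a$.
\end{lemma}

\begin{proof}
\emph{In the first step we expand $g$ with bounded integer coefficients.} Starting from $G_{-1}=0$, we define functions $G_i$ that are polynomials of degree at most $q$ on each cube $2^{-i}(v+[0,1)^4)$, $v\in\Z^4$. On such a cube let $\tau$ be the Taylor polynomial of $g$ about $2^{-i}v$. Write $2^{ip}(\tau-G_{i-1})$ as a polynomial in $2^it-v\in[0,1)^4$, round its coefficients down to integers $a_{i,\alpha}(v)$, and put
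\[
G_i(t)=G_{i-1}(t)+2^{-ip}\sum_{|\alpha|\le q}a_{i,\alpha}(v)\,(2^it-v)^\alpha.
\]
Whatever $G_{i-1}$ was, we have $|G_i-\tau|\le\binom{q+4}{4}2^{-ip}$ on the cube. So $|G_i-g|\le c2^{-ip}$, with $c$ independent of $i$. This bound for $i-1$ (or $|g|\le1$ if $i=0$) shows that $2^{ip}|\tau-G_{i-1}|\le c$ on the cube. Hence $|a_{i,\alpha}(v)|\le K$ for an integer $K=K(p,C)$.

An integer $a$ with $|a|\le K$ equals $\sum_{\nu=1}^K(\IND_{\{a\ge\nu\}}-\IND_{\{a\le-\nu\}})$. Thus $G_J$ is a sum, with at most $c$ terms for each $i=0,\dots,J$, of terms
\begin{equation}\label{term}
\pm2^{-ip}\,\beta(v)\,(2^it-v)^\alpha,\qquad v=\lfloor2^it\rfloor,\quad\beta:\Z^4\to\{0,1\},\quad|\alpha|\le q.
\end{equation}

\emph{In the second step we evaluate one term.} We use two routines.
\begin{itemize}
\item \emph{Selection.} Let $\theta_0,\dots,\theta_{m-1}\ge0$, and let $A\in[0,m)$ not involve $R$. The instructions ``$\ins{A\ge\nu}{R\leftarrow\theta_\nu}$'', $\nu=0,\dots,m-1$, leave $\theta_{\lfloor A\rfloor}$ in $R$.
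\item \emph{Scanning.} Let $U\in[0,2)$ have the binary expansion $\sum_{\nu\ge0}\gamma_\nu2^{-\nu}$, terminating if possible. The steps ``$\ins{U\ge2^{-\nu}}{U\leftarrow U-2^{-\nu}}$'', $\nu=0,1,\dots$, delete the digits in order. Just before step $\nu$, we have $2^\nu U\ge1$ if and only if $\gamma_\nu=1$.
\end{itemize}
Put $H=2^i+1$, so that $v\in[H]^4$. View $\beta$ on $[H]^4$ as a matrix $(\beta_{\kappa,\nu})$ with row index $\kappa=v_1+Hv_2$ and column index $\nu=v_3+Hv_4$. Encode row $\kappa$ as $\theta_\kappa=\sum_{\nu\in[H^2]}\beta_{\kappa,\nu}2^{-\nu}$. With seven registers $V_1,\dots,V_4,U,S,Z$, proceed as follows.
\begin{enumerate}
\item By selection, put $v_a=\lfloor2^it_a\rfloor$ into $V_a$ for $a=1,\dots,4$, and then put $\theta_{V_1+HV_2}$ into $U$.
\item Scan $U$ for $\nu\in[H^2]$, inserting ``$\ins{V_3+HV_4\ge\nu}{S\leftarrow2^\nu U}$'' before step $\nu$. The last insertion to take effect has $\nu=v_3+Hv_4$, so finally $S\ge1$ if and only if $\beta(v)=1$. Execute ``$Z\leftarrow0$'' and ``$\ins{S\ge1}{Z\leftarrow1}$''. Now $Z=\beta(v)$.
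\item For each of the $|\alpha|$ factors $2^it_a-v_a$ of the monomial, set $U\leftarrow2^it_a-V_a$ and $S\leftarrow0$. Scan $U$ for $\nu\le\lceil Jp\rceil$, inserting ``$\ins{2^\nu U\ge1}{S\leftarrow S+2^{-\nu}Z}$'' before step $\nu$. Then set $Z\leftarrow S$. This multiplies $Z$ by the factor truncated to $\lceil Jp\rceil$ binary places.
\end{enumerate}
All factors lie in $[0,1)$, so $Z$ ends within $q2^{-Jp}$ of $\beta(v)(2^it-v)^\alpha$. We have used at most $c(4^i+J)$ instructions.

\emph{In the third step we sum the terms.} Set two further registers $S^+,S^-$ to zero. Evaluate the terms \eqref{term} one after another, and add $2^{-ip}Z$ to $S^+$ or $S^-$ according to the sign. For the output register $R$, finish with ``$R\leftarrow S^+-S^-$'' and ``$\ins{R\ge1}{R\leftarrow1}$''. These clip the sum to $[0,1]$, which does not increase its distance from $g(t)$. The error is at most $c2^{-Jp}+c\sum_{i\le J}2^{-ip}2^{-Jp}\le c2^{-Jp}$. The number of instructions is at most $c\sum_{i\le J}(4^i+J)\le c4^J$.
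\end{proof}

\begin{lemma}\label{approx}
Under the assumptions of Theorem~\ref{main} a), some $\bar\eta\in\F_j^*$ satisfies $\|\bar\eta-\eta\|_\infty\le cD^{-p/2}$.
\end{lemma}

\begin{proof}
Fix $J\in\N_0$. Replace each $g_{r,s}$ in Definition~\ref{model} by $\bar g_{r,s}$ from Lemma~\ref{smooth}, and call the results $\bar y_{r,s}$, $\bar z_{r,s}$ and $\bar\eta$. They take values in $[0,1]$.

Each $g_{r,s}$ is $c$-Lipschitz. For $p=1$ this is the definition. For $p>1$, the Taylor polynomial about any $t_0$ is bounded by $c$ on $t_0+[0,1)^4$, so its linear coefficients are bounded by $c$. Since maxima are $1$-Lipschitz in the supremum norm, the errors $E_r=\sup_{\bx,s,u}|\bar z_{r,s}(u)-z_{r,s}(u)|$ satisfy $E_0=0$ and $E_r\le cE_{r-1}+c2^{-Jp}$. Hence $\|\bar\eta-\eta\|_\infty\le c2^{-Jp}$.

We compute $\bar\eta$ with registers $R_1,\dots,R_{2b}$ and nine work registers, which is allowed because $2b+9\le k-2$. Put $h_r=1$ if $j=1,2$ and $h_r=\pi_r$ if $j=3$. In all three cases block $r$ has filter size $h_{r-1}\delta_{r-1}+1$. We arrange that after block $r$, and after its pooling layer if $j=1,2$, the current grid contains $h_rI_r$ and
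\begin{equation}\label{inv}
R_s(h_ru)=\bar z_{r,s}(u)\qquad(u\in I_r,\ 1\le s\le b_r).
\end{equation}
This holds at the start, with $r=0$. Assume it for $r-1$ and write $h=h_{r-1}$. For each $s\le b_r$, run the program for $\bar g_{r,s}$ with inputs $t_a=R_{\rho_a(r,s)}(\,\cdot+h\delta_{r-1}e_a)$ and output $R_{b+s}$. When all are done, copy $R_s\leftarrow R_{b+s}$. Now $R_s(hu)=\bar y_{r,s}(u)$ for $u\in I_r'$.

If $j=1$, the max-pooling layer gives \eqref{inv}. If $j=2,3$, append the instruction
\[
\ins{R_s(\,\cdot+h\nu e)\ge R_s}{R_s\leftarrow R_s(\,\cdot+h\nu e)}
\]
for each $s\le b_r$, each $e\in\{e_2,e_3\}$ and each $\nu\in\{1,2,4,\dots\}$ with $\nu<n_r$. It replaces $R_s$ by the maximum of $R_s$ and a shifted copy. It fits the filter because $\nu\le n_r/2=\delta_{r-1}/\delta_r\le\delta_{r-1}$. The subset sums of the vectors $\nu e$ are exactly the points of $[n_r]^2$, so afterwards $R_s(hn_ru)=\bar z_{r,s}(u)$ for $u\in I_r$. For $j=3$ this is \eqref{inv}, and for $j=2$ the subsampling layer turns it into \eqref{inv}.

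At the end, after the final subsampling if $j=3$, we have $R_1=\bar z_{l,1}$ on $I_l$. The output weights $(1,0,\dots,0)$ then give $\bar\eta$. Each block has used at most $c'4^J$ instructions, where $c'$ depends only on $p,C,l,k$. If $D\ge3c'$, take the largest $J$ with $c'4^J\le D/3$. Then $\bar\eta\in\F_j^*$ and $2^{-Jp}\le cD^{-p/2}$. If $D<3c'$, the zero function satisfies the assertion.
\end{proof}

\section{A bound on the number of rounded networks}
We use the following form of the bound of Warren (1968); see Theorem~8.3 in Anthony and Bartlett (1999).
\begin{quote}
If $\psi_1,\dots,\psi_m$ are real polynomials of degree at most $T\in\N$ in $W\le m$ variables, then $(\IND_{\{\psi_i(w)\ge0\}})_{i\le m}$ takes at most $2(2emT/W)^W$ values as $w$ ranges over $\R^W$.
\end{quote}
Listing each polynomial $W$ times gives the bound $2(2emT)^W\le(11mT)^W$ for every $m\ge1$.

\begin{lemma}\label{count}
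Let $\G=\{Q\circ f:f\in\F_j\}$, and let $N$ be the largest number of distinct restrictions of $\G$ to a set of at most $2n$ images. Then $\log N\le cD^2\log(nDd_1d_2)$.
\end{lemma}

\begin{proof}
Fix the images and regard the $W\le cD$ weights as variables. Evaluate $Q\circ f$ on all the images, layer by layer, in rounds of tests of the form ``is this quantity $\ge0$?''. A convolutional layer tests all arguments of $\sigma$. A max-pooling layer or the output layer tests all differences of values that compete in a maximum. A subsampling layer needs no test. The last round tests $f(\bx)-\nu/(2n)$ for each image $\bx$ and $\nu=1,\dots,2n$, and its answers determine the restriction of $Q\circ f$. There are at most $T=l(D+1)+2$ rounds, each with at most $m=k(2nd_1d_2)^2$ tests.

Fix the answers in all rounds before a given one. They decide, for each earlier $\sigma$, whether it returns its argument or zero, and for each earlier maximum they identify an argument that attains it. On the set of weights that produce these answers, the quantities tested next are therefore fixed polynomials in the weights. Their degree is at most $lD+1\le T$, since only convolutional layers and the output layer raise the degree, each by at most one. So the given round has at most $(11mT)^W$ possible outcomes. Multiplying over the rounds gives $N\le(11mT)^{WT}$, and the assertion follows.
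\end{proof}

\section{An auxiliary result on least squares}
In the last lemma, $\G$ and $N$ are as in Lemma~\ref{count}. The function $\bar\eta$ need not belong to $\G$.

\begin{lemma}\label{ls}
If an estimate $\hat\eta\in\G$ and a nonrandom bounded Borel function $\bar\eta$ satisfy \eqref{basic} for every sample, then
\[
\EXP\int|\hat\eta-\eta|^2\,d\PROB_{\bX}\le3\|\bar\eta-\eta\|_\infty^2+\frac{6+49\log N}{n}.
\]
\end{lemma}

\begin{proof}
Let $P$ denote integration with respect to the law of $(\bX,Y)$, and let $P_n$ denote the sample average. Put
\[
\Delta_g=g-\eta,\qquad\ell_g(\bx,y)=|y-g(\bx)|^2-|y-\eta(\bx)|^2,\qquad\phi_g=3\ell_g-\Delta_g^2.
\]
Since $\eta(\bX)=\EXP\{Y\mid\bX\}$, we have $P\ell_g=P\Delta_g^2$. Thus \eqref{basic} gives $\EXP P_n\ell_{\hat\eta}\le\|\bar\eta-\eta\|_\infty^2+2/n$, and it suffices to show
\[
\Gamma:=n\,\EXP\sup_{g\in\G}\big(P\Delta_g^2-3P_n\ell_g\big)\le49\log N.
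\]
(The networks are jointly Borel in the weights and the image, so the suprema here are measurable for the completed probability measure.)

Take an independent copy $(\bX_i',Y_i')_{i\le n}$ of the sample and set
\[
a_i(g)=\phi_g(\bX_i',Y_i')-\phi_g(\bX_i,Y_i),\qquad v_i(g)=\Delta_g(\bX_i')^2+\Delta_g(\bX_i)^2.
\]
For $g\in\G$ we have $|\Delta_g|\le1$ and $|\ell_g|\le2|\Delta_g|$. Hence $|\phi_g|\le7|\Delta_g|$ and $a_i^2\le98v_i$. Given the original sample, the mean of $a_i(g)-v_i(g)$ is $P\Delta_g^2-3\ell_g(\bX_i,Y_i)$. Exchanging the $i$-th observations of the two samples changes the sign of $a_i$ and preserves $v_i$. With independent uniform signs $\varepsilon_i$, we therefore get
\[
\Gamma\le\EXP\sup_{g\in\G}\sum_{i=1}^n\big(a_i(g)-v_i(g)\big)=\EXP\sup_{g\in\G}\sum_{i=1}^n\big(\varepsilon_ia_i(g)-v_i(g)\big).
\]
Condition on both samples. The last supremum is then a maximum of at most $N$ sums $\Sigma_g$. By $\cosh t\le e^{t^2/2}$ and $a_i^2\le98v_i$, each of them satisfies
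\[
\EXP_\varepsilon\,e^{\Sigma_g/49}=\prod_{i=1}^n\cosh(a_i/49)\,e^{-v_i/49}\le1.
\]
Jensen's inequality gives $\EXP_\varepsilon\max_g\Sigma_g\le49\log\EXP_\varepsilon\max_ge^{\Sigma_g/49}\le49\log N$.
\end{proof}

\end{document}
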